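# Adaptive sufficient statistics for convex losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of statistics is *sufficient* for a family of losses if their expectations determine every expected loss to within $\varepsilon$. Gopalan, Okoroafor, Raghavendra, Shetty and Singhal tie the number of statistics to approximate rank, and show that convex Lipschitz losses on $[0,1]$ need $\tilde\Theta(\varepsilon^{-2/3})$ of them. Their statistics are fixed in advance. We determine how far the count falls when a statistic may depend on the values of earlier ones.

For labels in $[0,1]^d$ the answer is $\Theta(\varepsilon^{-d/2})$, for every fixed $d$. This is polynomially below the approximate rank in every dimension. It is attained by refining a histogram for only $\lceil\log_2 d\rceil+2$ rounds. We also show that histograms refined for $r$ rounds need $\Omega(\varepsilon^{-(d-1)/(2-2^{1-r})})$ cells, so for histograms our number of rounds is optimal up to an additive 2.

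The construction gives a quantization theorem. Every distribution on $[0,1]^d$ has a partition into $n$ cells whose Jensen gap is $O(n^{-2/d})$ for all convex Lipschitz functions at once. As a consequence, a calibrated omnipredictor for $d$ statistics needs only $O(\varepsilon^{-d/2})$ distinct predictions.

## 1 Introduction

An omnipredictor [GKRSW22] issues a forecast before the loss function is known. For continuous labels, the forecast has to summarize a whole distribution. Gopalan et al. [GORSS24] take the summary to be a list of expectations, and identify the length of the shortest list with the approximate rank of the loss family.

Fixing the list in advance is a real restriction. Consider a warehouse that stocks $d$ products.

- Demand is a random vector $\mathbf y\in[0,1]^d$. The cost of each stocking decision is convex and Lipschitz in $\mathbf y$, and depends on prices that are not yet known.
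- An analyst may request averages of functions of $\mathbf y$. A first report shows that demand is concentrated near a surface.
- A second report can then be fine across that surface and coarse along it. A fixed list has to provide for every surface.

Statistics of this kind already occur in calibration: the central moments of [JLPRV21] are expectations of functions that depend on the mean. We ask how many such statistics are needed, and how many reports.

### 1.1 Adaptive sufficient statistics

**The number of statistics.** With a single round, $\tilde\Theta(\varepsilon^{-2/3})$ statistics are necessary and sufficient for $d=1$ [GORSS24]. For $d\ge2$, a single round needs $\Omega(\varepsilon^{-2d/3})$, by the lower bound $\Omega(n^{-3/(2d)})$ on the Kolmogorov widths of ReLU ridge functions [SX24]. The general construction of [LRS25] uses $O(\varepsilon^{-d})$.

We show that the adaptive complexity is $\Theta(\varepsilon^{-d/2})$, and that $\lceil\log_2d\rceil+2$ rounds attain it (Theorem 2.3). For $d=1$, the count $\varepsilon^{-1/2}$ also follows by applying the classical sandwich algorithm [Rot92] to $t\mapsto\mathbb E(\mathbf y-t)_+$. That argument uses the expansion of a convex function as a mixture of ReLUs, which is unavailable for $d\ge2$.

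**One quantizer for all convex functions.** Our last round produces a partition $\Pi$ with $n$ cells such that
$$0\le \mathbb E f(\mathbf y)-\mathbb E f(\mathbb E[\mathbf y\mid\Pi])\le O(n^{-2/d})$$
for every convex $1$-Lipschitz $f$. This rate is classical when $f$ is smooth, or when $\Pi$ may depend on $f$. Here $f$ may have kinks anywhere and the distribution may be singular. A uniform grid then guarantees only $n^{-1/d}$.

**The number of rounds.** Our scheme asks only for the masses and means of the cells of successively finer partitions. Any scheme of this form needs $\lceil\log_2d\rceil$ rounds to reach size $O(\varepsilon^{-d/2})$, even if its cells are arbitrary Borel sets (Theorem 3.1). Whether unrestricted statistics need this many rounds remains open.

**Omnipredictors with few predictions.** The learner of [GORSS24] rounds predictions of $d$ statistics to a grid with at least $\varepsilon^{-d}$ cells. We show that its predictions can be merged into $O(\varepsilon^{-d/2})$ values (Corollary 4.1). The squared loss alone already requires that many.

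All our results concern fixed $d$ and exact expectations. We make no claim about running time.

### 1.2 Overview of technical contributions

**Cells from a convex potential.** Let $U$ be a convex function with gradients of size $R\approx1/\varepsilon$. For each point $x$, tilt the density $e^{-U}$ so that its mean is $x$, and take the covariance ellipsoid. About $R^{d/2}$ of these ellipsoids cover the cube.

**A divergence identity.** The Jensen gap of $f$ under a tilt is at most the divergence of a bounded vector field. Integrating shows that the cells work for *every* $f$, provided that on each cell the *load*, $R^d\times\text{mass}\times\text{volume}$, is $O(1)$.

**Balancing the loads.** After each round we add to $U$ the optimal transport potential of the observed histogram. This roughly replaces every load by its square root. After $\log_2d$ repetitions the loads have bounded $d$-th moment, and we can afford to subdivide the overloaded cells by brute force.

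**Hiding a surface.** For the round lower bound, the labels lie on a random convex surface. A surface known to accuracy $h$ can still be tilted independently on patches of width $\sqrt h$. One more round with $n$ cells locates it only to accuracy $\sqrt h\,n^{-1/(d-1)}$.

### 1.3 Organization

Section 2 determines the number of statistics. Section 3 proves the round lower bound and uses only the definitions from Section 2. Section 4 gives the application to omniprediction, and Section 5 discusses related work.

## 2 Adaptive approximations to convex functions

Let $Q=[0,1]^d$, and let $\mathcal F_d$ be the convex $1$-Lipschitz functions on $Q$. We extend each to a convex $1$-Lipschitz function on $\mathbb R^d$. We write $\mu(f)=\int f\,d\mu$, $B$ for the Euclidean unit ball, and $|K|$ for the volume of a set $K$. Constants $c,C>0$ depend only on $d$ and may change from line to line.

**Definition 2.1 (Adaptive scheme).** In each round, a *scheme* names finitely many bounded Borel functions on $Q$ and is told their expectations under an unknown distribution $\mu$. Its choices depend deterministically on the earlier answers. The list of all answers is the *transcript*. The scheme is *$\varepsilon$-sufficient* if any $\mu,\nu$ with the same transcript satisfy $|\mu(f)-\nu(f)|\le\varepsilon$ for all $f\in\mathcal F_d$. Let $N_d(\varepsilon)$ be the least worst-case number of statistics used by such a scheme.

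Such a transcript lets one act $2\varepsilon$-optimally for every loss that is convex and $1$-Lipschitz in the label: optimize for any distribution with that transcript. Conversely, suppose $|\mu(f)-\nu(f)|>\varepsilon$. Then no choice between paying $f(\mathbf y)$ and paying $(\mu(f)+\nu(f))/2$ is $\varepsilon/2$-optimal under both distributions. With one round, Definition 2.1 is the dual form of $\varepsilon/2$-approximate dimension.

**Definition 2.2 (Histogram scheme).** In round $k$, a *histogram scheme* names a finite Borel partition $\Pi_k$ that refines the previous one. It asks for $\mu(P)$ and $\int_Py\,d\mu$ for each $P\in\Pi_k$. Its *size* is the largest possible number of cells in its last partition.

Let $\mu_\Pi$ be the distribution obtained by moving the mass of each cell of $\Pi$ to its conditional mean.

**Theorem 2.3.** *For every $d\ge1$, $N_d(\varepsilon)=\Theta(\varepsilon^{-d/2})$ as $\varepsilon\to0$. Moreover, for $0<\varepsilon\le1$ there is a histogram scheme with $\lceil\log_2d\rceil+2$ rounds and size $O(\varepsilon^{-d/2})$ whose last partition $\Pi$ satisfies, for every $\mu$,*
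$$0\le\mu(f)-\mu_\Pi(f)\le\varepsilon\qquad\text{for all }f\in\mathcal F_d.\tag{1}$$

The transcript determines $\mu_\Pi$, so (1) implies that the scheme is $\varepsilon$-sufficient.

### 2.1 Constructing the histogram

**From a potential to ellipsoids.** Fix $R\ge1$. A *potential* is a function
$$U(y)=\tfrac R2|y|^2+Ru(y),$$
where $u:\mathbb R^d\to\mathbb R$ is convex and $d$-Lipschitz.

For $\theta\in\mathbb R^d$, let $m(\theta)$ be the mean of the probability density proportional to $e^{\langle\theta,y\rangle-U(y)}$. The derivative of $m$ is the covariance matrix, which is positive definite. Integration by parts gives $\theta=\mathbb E\nabla U$, so
$$|\theta-Rm(\theta)|\le dR.\tag{2}$$
Thus $m$ is an injective, proper local diffeomorphism, and hence a diffeomorphism of $\mathbb R^d$.

Let $\theta(x)$ be its inverse. Let $\gamma_x$ be the tilted distribution with mean $x$, and let $\Sigma_x$ be its covariance. Put
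$$E_x=\Sigma_x^{1/2}B,\qquad v(x)=\det\Sigma_x^{1/2}.$$
The map $x\mapsto\theta(x)$ has derivative $\Sigma_x^{-1}$ and Jacobian $v(x)^{-2}$.

**Fact 2.4** ([LV07, Section 5]). *If $\rho$ is a log-concave density on $\mathbb R^d$ with mean zero and identity covariance, then $c\le\rho\le C$ on $\frac19B$, and $\int|z|^3\rho(z)\,dz\le C$.*

In particular, $\gamma_x$ has density between $c/v(x)$ and $C/v(x)$ on $x+\frac19E_x$.

**Lemma 2.5.** *There are constants $\kappa\in(0,\frac1{36}]$ and $C_1\ge1$ with the following property. Let $U$ and $U'=U+W$ be potentials, where $W$ is convex, and use primes for the objects attached to $U'$. Then for every $x$:*

*(a) If $y\in x+\kappa E_x$, then $\frac12E_x\subseteq E_y\subseteq2E_x$.*

*(b) $E'_x\subseteq C_1E_x$.*

*(c) The subgradients of $W$ satisfy $|\partial W(x+\frac1{18}E'_x)|\le C/v'(x)$.*

*Proof.* (a) Let $w=y-x$, $x_t=x+tw$ and $\Sigma_t=\Sigma_{x_t}$. For any vector $a$, with $\mathbf y\sim\gamma_{x_t}$,
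$$\Big|\frac d{dt}a^T\Sigma_ta\Big|=\Big|\mathbb E\,\langle a,\mathbf y-x_t\rangle^2\langle\Sigma_t^{-1}w,\mathbf y-x_t\rangle\Big|\le C\,(a^T\Sigma_ta)\,|\Sigma_t^{-1/2}w|,$$
by the third moment bound. As long as $\Sigma_t\succeq\Sigma_0/4$, the last factor is at most $2\kappa$. If $2C\kappa<\log4$, continuity gives $\Sigma_0/4\preceq\Sigma_t\preceq4\Sigma_0$ for all $t\in[0,1]$.

(b) For a convex function $F$, write $\delta_F(w)=F(x+w)+F(x-w)-2F(x)\ge0$. The density bounds for $\gamma'_x$ give
$$\delta_U(w)+\delta_W(w)=\delta_{U'}(w)\le C\qquad\text{for }w\in\tfrac19E'_x.\tag{3}$$
Fix such a $w$. Let $z=\Sigma_x^{-1/2}w$, and let $\rho$ be the standardized density of $\gamma_x$. By (3), $\rho(z)\rho(-z)\ge c\rho(0)^2$. After possibly changing the sign of $z$, we have $\rho(z)\ge c$. By log-concavity, $\rho\ge c$ on the convex hull of $z$ and $\frac19B$. That hull has volume at least $c|z|$, so $|z|\le C$.

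(c) Subtract from $W$ a supporting affine function at $x$, which only translates its subgradients. By (3), now $0\le W\le C$ on $x+\frac19E'_x$. Every subgradient $p$ at a point of $x+\frac1{18}E'_x$ therefore satisfies $\langle p,w\rangle\le C$ for all $w\in\frac1{18}E'_x$. These inequalities define an ellipsoid of volume at most $C/v'(x)$. ∎

**From ellipsoids to Jensen gaps.** Let $\Omega=[-1,2]^d$. For $f\in\mathcal F_d$, put $J_f(x)=\gamma_x(f)-f(x)\ge0$. The next lemma bounds these gaps although $U$ is unrelated to $f$.

**Lemma 2.6.** *For every potential and every $f\in\mathcal F_d$:*

*(a) If $L$ is a supporting affine function of $f$ at $x$, then $0\le f-L\le CJ_f(x)$ on $x+\frac1{18}E_x$.*

*(b) $\int_\Omega v^{-2}\le CR^d$ and $\int_\Omega J_f\,v^{-2}\le CR^{d-1}$.*

*Proof.* (a) The function $f-L$ is convex and nonnegative, and $\gamma_x(f-L)=J_f(x)$. Its value at $y\in x+\frac1{18}E_x$ is at most its average over $y+\frac1{18}E_x$. On that set $\gamma_x$ has density at least $c/v(x)$.

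(b) By (2), $\theta(\Omega)$ lies in a ball $K$ of radius $CR$. Changing variables gives the first bound.

For the second, let $V(\theta)=\mathbb E\nabla f(\mathbf y)$ with $\mathbf y\sim\gamma_{m(\theta)}$. This is a smooth vector field with $|V|\le1$. Differentiating the density and then using convexity,
$$\operatorname{div}V(\theta)=\mathbb E\langle\nabla f(\mathbf y),\mathbf y-m(\theta)\rangle\ge J_f(m(\theta)).$$
The divergence theorem gives
$$\int_\Omega J_f\,v^{-2}\le\int_KJ_f(m(\theta))\,d\theta\le\int_K\operatorname{div}V\le CR^{d-1}.\qquad∎$$

**The cells of a potential.** Set $s=\kappa/(30C_1)$. Let $X\subseteq Q$ be a maximal set for which the ellipsoids $x+sE_x$, $x\in X$, are disjoint. Let $\bar J_f(x)$ be the average of $J_f$ over $x+sE_x$.

**Lemma 2.7.** *The set $X$ has at most $CR^{d/2}$ points. There is a Borel partition $\{P_x\}_{x\in X}$ of $Q$ with $P_x\subseteq x+5sE_x$. For every $f\in\mathcal F_d$,*
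$$\sum_{x\in X}\frac{\bar J_f(x)}{v(x)}\le CR^{d-1}.\tag{4}$$

*Proof.* Comparing with the potential $\frac R2|y|^2$ in Lemma 2.5(b) gives $E_x\subseteq C_1R^{-1/2}B$. So the disjoint ellipsoids lie in $\Omega$. On each of them, $v$ is within a factor $2^d$ of its value at the center. Hence
$$\#X\le C\int_\Omega v^{-1}\le C\Big(\int_\Omega v^{-2}\Big)^{1/2}\le CR^{d/2}.$$
In the same way, the sum in (4) is at most $C\int_\Omega J_fv^{-2}$.

By maximality, for each $y\in Q$ the set $y+sE_y$ meets some $x+sE_x$, say at $z$. Then $E_y\subseteq2E_z\subseteq4E_x$, so $y\in x+5sE_x$. Assign each $y$ to the first $x$ with $y\in x+5sE_x$. ∎

We call the sets $P_x$ the *cells of $U$*, and define the *load* of $P_x$ as
$$a_x=R^d\,v(x)\,\mu(P_x).$$

**Balancing the loads by optimal transport.** We use Brenier's theorem in the following form.

**Fact 2.8** ([Bre91]). *Let $\hat\mu$ be an absolutely continuous distribution with compact support. There is a convex $1$-Lipschitz function $\hat u$ on $\mathbb R^d$ whose gradient carries $\hat\mu$ to the uniform distribution on $B$. In particular, $\hat\mu(K)\le|\partial\hat u(K)|/|B|$ for every compact $K$.*

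Given the masses of the cells of $U$, define
$$\hat\mu=\sum_{x\in X}\mu(P_x)\,\mathrm{Unif}(x+\kappa E_x),\qquad U'=U+R\hat u.\tag{5}$$
We will start from $\frac R2|y|^2$ and make at most $d$ such updates, so $U'$ will always be a potential.

**Lemma 2.9 (Doubling the exponent).** *Each cell of $U'$ meets at most $C$ cells of $U$. For $1\le q\le d$,*
$$\sum_{x'\in X'}(a'_{x'})^{2q}\le C\sum_{x\in X}a_x^q.$$

*Proof.* Suppose $y\in P_x\cap P'_{x'}$. Lemma 2.5 gives
$$E'_{x'}\subseteq2E'_y\subseteq2C_1E_y\subseteq4C_1E_x,$$
and therefore
$$x'+sE'_{x'}\subseteq y+6sE'_{x'}\subseteq x+(5+24C_1)sE_x\subseteq x+\kappa E_x.\tag{6}$$
In particular $x'\in x+\kappa E_x$, so $\frac12E_{x'}\subseteq E_x\subseteq2E_{x'}$. For fixed $x'$, the sets $x+\frac s2E_{x'}$ arising in this way are disjoint and lie in $x'+E_{x'}$. There are at most $(2/s)^d$ of them, which proves the first claim.

Next, (6), Fact 2.8 and Lemma 2.5(c) with $W=R\hat u$ give
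$$c\,\mu(P_x)\frac{v'(x')}{v(x)}\le\hat\mu(x'+sE'_{x'})\le\frac{CR^{-d}}{v'(x')}.$$
Rearranging, $R^dv'(x')\mu(P_x)\le C\sqrt{a_x}$. Summing over the cells $P_x$ of positive mass,
$$a'_{x'}\le C\sum_x\sqrt{a_x}\;\mu(P'_{x'}\mid P_x).$$
The sum has at most $C$ nonzero terms, and conditional probabilities are at most $1$. Hence
$$(a'_{x'})^{2q}\le C\sum_xa_x^q\,\mu(P'_{x'}\mid P_x).$$
Now sum over $x'$. ∎

**Putting things together.**

*Proof of the upper bound in Theorem 2.3.* Let $k_0=\lceil\log_2d\rceil+1$ and $U_1=\frac R2|y|^2$. In round $k\le k_0$, let $\Pi_k$ be the common refinement of the partitions given by $U_1,\dots,U_k$. For $k<k_0$, the answers determine $U_{k+1}$ through (5). By Lemma 2.9 and induction, each cell of $U_k$ is a union of at most $C$ cells of $\Pi_k$.

For $U_1$ we have $v\equiv R^{-d/2}$, so the loads sum to $R^{d/2}$. From now on, all notation refers to $U_{k_0}$. Applying Lemma 2.9 at each update gives $\sum_xa_x^q\le CR^{d/2}$ with $q=2^{k_0-1}\ge d$. Together with Lemma 2.7, this gives
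$$\sum_{x\in X}(1+a_x)^d\le CR^{d/2}.\tag{7}$$

In the last round, cut each $P_x$ into at most $C(1+a_x)^d$ pieces of diameter at most $1/(1+a_x)$, in the norm whose unit ball is $E_x$. Let $\Pi$ be the common refinement of these pieces and $\Pi_{k_0}$. By (7), it has at most $CR^{d/2}$ cells.

Fix $f\in\mathcal F_d$ and $x\in X$. Choose $z\in x+sE_x$ with $J_f(z)\le\bar J_f(x)$, and let $L$ support $f$ at $z$. By Lemma 2.6(a), $0\le f-L\le C\bar J_f(x)$ on
$$z+\tfrac1{18}E_z\supseteq x+(\tfrac1{36}-s)E_x\supseteq x+10sE_x.$$
Being convex, $f-L$ is therefore $C\bar J_f(x)$-Lipschitz on $x+5sE_x$ in the norm of $E_x$. On the convex hull of any cell of $\Pi$ inside $P_x$, it varies by at most $C\bar J_f(x)/(1+a_x)$.

Moving the mass of a cell to its mean does not change the integral of $L$. Using (4),
$$0\le\mu(f)-\mu_\Pi(f)\le C\sum_x\frac{\mu(P_x)}{1+a_x}\bar J_f(x)\le CR^{-d}\sum_x\frac{\bar J_f(x)}{v(x)}\le\frac CR.$$
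Take $R=C/\varepsilon$. ∎

### 2.2 A lower bound for any number of rounds

*Proof of the lower bound in Theorem 2.3.* Consider an $\varepsilon$-sufficient scheme with at most $n\ge1$ statistics. Divide $Q$ into $M$ cubes of side $h$, where $2n\le M\le Cn$. Let $c_i$ be the center of cube $i$ and $b_i$ its lowest corner. For $t\in[-1,1]^M$, put
$$\mu_t=\frac1{2M}\sum_i\big((1+t_i)\delta_{c_i}+(1-t_i)\delta_{b_i}\big).$$

Run the scheme on $\mu_0$. Agreement with its answers imposes at most $n$ homogeneous linear equations on $t$. By induction on the rounds, every solution has the same transcript as $\mu_0$. Take an extreme point $t$ of the solution polytope. At least $M-n\ge M/2$ of its coordinates are $\pm1$.

Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)^d$ with $\psi(0)=1$, and let
$$g(y)=h^2\sum_i\operatorname{sign}(t_i)\,\psi((y-c_i)/h).$$
Then $\mu_t(g)-\mu_0(g)\ge h^2/4$. The gradient and Hessian of $g$ are bounded by a constant, so $g=(g+C|y|^2)-C|y|^2$ is a difference of two convex $O(1)$-Lipschitz functions on $Q$. Hence $\varepsilon\ge ch^2\ge cn^{-2/d}$. ∎

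Bumps of height $h$ give the bound $\Omega(\varepsilon^{-d})$ for all Lipschitz functions. So adaptivity gains nothing for that larger class.

## 3 Lower bounds for the number of rounds

In this section, constants may also depend on the number of rounds $r$.

**Theorem 3.1.** *Fix $d\ge2$ and $r\ge1$. Every $\varepsilon$-sufficient histogram scheme with $r$ rounds has size*
$$\Omega\big(\varepsilon^{-(d-1)/(2-2^{1-r})}\big).$$

The exponent exceeds $d/2$ exactly when $2^r<d$. The least number of rounds in which histograms reach size $O(\varepsilon^{-d/2})$ is therefore between $\lceil\log_2d\rceil$ and $\lceil\log_2d\rceil+2$.

### 3.1 Hiding a convex surface

**A surface with $r$ scales.** Let $D=d-1$, and write labels as $(x,z)$ with $x\in[0,1]^D$. Let $T=t^{2^r}$ for an integer $t$ to be chosen, and put
$$\ell_j=T^{-1+2^{1-j}},\qquad h_j=\ell_j/T=\ell_{j+1}^2.$$
For $1\le j\le r$, the number $1/\ell_j$ is an integer.

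Fix a smooth function $\chi$ with values in $[0,1]$ and support in $(0,1)^D$, equal to $1$ on a set of volume at least $1-1/(2r)$. For each $j\le r$, tile $[0,1]^D$ by cubes of side $\ell_j$. On the cube with lowest corner $o$, define
$$\phi_j(x)=\chi\Big(\frac{x-o}{\ell_j}\Big)\big(\langle w,x-o\rangle+b\big).$$
Here $w$ is uniform in $[0,\ell_j]^D$ and $b$ is uniform in $[0,\ell_j^2]$, and all these variables are independent across cubes and scales. Put $\phi_{r+1}\equiv h_r$. Then $0\le\phi_j\le d\ell_j^2$, and all gradients and Hessians are bounded by a constant. Let
$$\Phi_j=C_2|x|^2+\phi_1+\dots+\phi_j,$$
with $C_2$ large enough that $\Phi_r$ is always convex.

All the graphs lie in a fixed box $[0,1]^D\times[0,C]$. We use this box as the label space, since rescaling $z$ changes $\varepsilon$ only by a constant factor.

Let $G$ be the set of $x$ where the cutoffs at all $r$ scales equal $1$, so that $|G|\ge1/2$. Let $\mu_j$ be the law of $(\mathbf x,\Phi_j(\mathbf x))$ for $\mathbf x$ uniform in $G$.

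**Each scale hides the next.** Tests chosen without knowledge of $\phi_j$ barely detect $\phi_{j+1}$.

**Lemma 3.2.** *Fix $j\le r$ and $\phi_1,\dots,\phi_{j-1}$. Let $g_1,\dots,g_N$ be Borel functions with $\sum_i|g_i|\le1$. For every $\delta>0$,*
$$\mathbb E_{\phi_j,\phi_{j+1}}\sum_i|\mu_{j+1}(g_i)-\mu_j(g_i)|\le C\Big(\delta+T^{-2^{1-r}}+\sqrt{N(\delta T)^{-D}}\Big).$$

*Proof.* Condition on $\phi_{j+1}$, and write $\ell=\ell_j$ and $a=h_j/\delta$. Define
$$\tilde g_i(x,z)=g_i(x,\Phi_{j-1}(x)+z)$$
for $x\in G$ and $0\le z\le2d\ell^2$, and let $\tilde g_i$ vanish elsewhere. Then $\sum_i\|\tilde g_i\|_2^2\le2d\ell^2$. With the notation $\Delta F(x,z)=F(x,z+\phi_{j+1}(x))-F(x,z)$,
$$\mu_{j+1}(g_i)-\mu_j(g_i)=\frac1{|G|}\int\Delta\tilde g_i(x,\phi_j(x))\,dx.$$

Fix a real Schwartz function $K$ on $\mathbb R$ whose Fourier transform equals $1$ on $[-1,1]$. Let $K_a(z)=K(z/a)/a$. Using convolution in $z$, split
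$$\Delta\tilde g_i=\Delta(K_a*\tilde g_i)+H_i,\qquad H_i=\Delta(\tilde g_i-K_a*\tilde g_i).$$
Since $\sum_i|\tilde g_i|\le1$ and $0\le\phi_{j+1}\le dh_j$, we have pointwise
$$\sum_i|\Delta(K_a*\tilde g_i)|\le dh_j\|K_a'\|_1\le C\delta.$$

It remains to bound $Z_i=\int H_i(x,\phi_j(x))\,dx$. Let $x\in G$. Because of the uniform offset $b$, shifting the density of $\phi_j(x)$ by at most $dh_j$ changes it by at most $Ch_j/\ell^2$ in $L_1$. Also $\sum_i|\tilde g_i-K_a*\tilde g_i|\le C$. Hence
$$\sum_i|\mathbb EZ_i|\le Ch_j/\ell^2\le CT^{-2^{1-r}}.$$

The contributions of different cubes to $Z_i$ are independent. A cube $I$ with corner $o$ contributes
$$F(w,b)=\int_IH_i(x,\langle w,x-o\rangle+b)\,dx.$$
Let $\hat H_i(x,\xi)$ be the Fourier transform in $z$. It vanishes for $|\xi|\le1/a$. Plancherel's theorem, first in $b$ and then in $w$, gives
$$\int_{\mathbb R^D\times\mathbb R}F^2=\frac1{2\pi}\int\Big(\frac{2\pi}{|\xi|}\Big)^D\int_I|\hat H_i(x,\xi)|^2\,dx\,d\xi\le(2\pi a)^D\|H_i\|^2_{L_2(I\times\mathbb R)}.$$
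The pair $(w,b)$ has density at most $\ell^{-D-2}$, and $\|H_i\|_2\le C\|\tilde g_i\|_2$. Therefore
$$\operatorname{Var}Z_i\le C(a/\ell)^D\ell^{-2}\|\tilde g_i\|_2^2.$$
By Cauchy–Schwarz, $\sum_i\sqrt{\operatorname{Var}Z_i}\le C\sqrt{N(a/\ell)^D}$. Finally, $a/\ell=1/(\delta T)$. ∎

### 3.2 From close answers to equal answers

The scheme sees exact expectations, so it would notice even the small differences that Lemma 3.2 allows. We cancel them by adjusting a small reserve of mass in each cell.

**Anchors.** Let $P$ be a nonempty cell whose affine hull has dimension $k$. Choose $k+1$ *anchors* $y_{P,i}\in P$ spanning a simplex of at least half the supremal $k$-dimensional volume. By Cramer's rule, the barycentric coordinates $\beta_{P,i}$ satisfy $|\beta_{P,i}|\le2$ on $P$. For a partition $\Pi$ and a signed measure $\sigma$, define
$$\Gamma_\Pi\sigma=\sum_{P\in\Pi}\sum_i\Big(\int_P\beta_{P,i}\,d\sigma\Big)\delta_{y_{P,i}}.$$
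The measures $\sigma$ and $\Gamma_\Pi\sigma$ have the same mass and first moment on every cell. In total variation norm, $\|\Gamma_\Pi\sigma\|\le2(d+1)\|\sigma\|$.

*Proof of Theorem 3.1.* Let the scheme have size $n$, and let $\alpha>0$ be a small constant. We build positive measures $\nu_1,\dots,\nu_{r+1}$ of mass $1+\alpha$. Running the scheme on one of them means running it on its normalization.

**The construction.** Let $\Pi_1$ be the first partition. For $j<r$, let $\Pi_{j+1}$ be the partition that the scheme names in round $j+1$ on input $\nu_j$. Write $\Gamma_j=\Gamma_{\Pi_j}$. The reserve $\omega_j$ spreads mass $\alpha^j\mu_j(P)$ evenly over the anchors of each $P\in\Pi_j$. Put $\omega_{r+1}=0$.

We maintain sets $A_j$ such that
$$\nu_j\ge\mu_j+\omega_j\quad\text{on }A_j.\tag{8}$$
Start with $\nu_1=\mu_1+\omega_1$, and let $A_1$ be the whole space. For $j\le r$, let $\tau_j=\mu_{j+1}+\omega_{j+1}-\mu_j$. Let $A_{j+1}$ be the union of the cells $P\in\Pi_j$ that lie in $A_j$ and satisfy
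$$|\Gamma_j\tau_j|(P)\le\frac{\alpha^j\mu_j(P)}{d+1}.\tag{9}$$
Set
$$\nu_{j+1}=\nu_j+\mathbf 1_{A_{j+1}}(\tau_j-\Gamma_j\tau_j).$$

On $A_{j+1}$, condition (9) gives $\Gamma_j\tau_j\le\omega_j$. So $\nu_{j+1}$ is positive and satisfies (8). The update preserves masses and first moments on $\Pi_j$, and hence on all earlier partitions. Thus $\nu_j$ and $\nu_{j+1}$ receive the same answers in rounds $1,\dots,j$. In particular, $\nu_r$ and $\nu_{r+1}$ have the same transcript.

**Choosing the surface.** The partition $\Pi_j$ depends only on $\phi_1,\dots,\phi_{j-1}$. Put $e_j=\|\Gamma_j(\mu_{j+1}-\mu_j)\|$ and $\eta=\alpha^{r+1}/9$. Apply Lemma 3.2 to the at most $(d+1)n$ functions $\beta_{P,i}\mathbf 1_P/(2d+2)$. By choosing $\delta$ small and then $T$ large, we can ensure both
$$T\le C_\alpha n^{1/D}\qquad\text{and}\qquad\mathbb E_{\phi_j,\phi_{j+1}}e_j\le\eta,$$
whatever $\phi_1,\dots,\phi_{j-1}$ are.

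Now fix $\phi_1,\dots,\phi_r$ in order. Choose $\phi_j$ so that $\mathbb E_{\phi_{j+1}}e_j\le3\eta$ and, if $j>1$, also $e_{j-1}\le9\eta$. By Markov's inequality, each requirement fails with probability at most $1/3$, so such a choice exists. Since $\phi_{r+1}$ is deterministic, we obtain $e_j\le\alpha^{r+1}$ for all $j\le r$.

**Little mass is lost.** We have $\|\Gamma_j\tau_j\|\le e_j+2(d+1)\alpha^{j+1}\le C\alpha^{j+1}$. So the cells that violate (9) have total $\mu_j$-mass at most $C\alpha$. Both $A_j$ and $A_{j+1}$ are unions of cells of $\Pi_j$, and therefore
$$\mu_{j+1}(A_{j+1})\ge\mu_j(A_{j+1})-e_j\ge\mu_j(A_j)-C\alpha.$$
It follows that $\mu_j(A_j)\ge1-C\alpha$ for all $j\le r+1$, with $C$ independent of $\alpha$.

**A separating loss.** The function
$$g(x,z)=(\Phi_r(x)+h_r-z)_+-(\Phi_r(x)-z)_+$$
is a difference of two convex $C$-Lipschitz functions, and takes values in $[0,h_r]$. It equals $h_r$ on the support of $\mu_r$ and vanishes on the support of $\mu_{r+1}$. By (8),
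$$\nu_r(g)\ge(1-C\alpha)h_r,\qquad\nu_{r+1}(g)\le\big(1+\alpha-\mu_{r+1}(A_{r+1})\big)h_r\le C\alpha h_r.$$
Fix $\alpha$ small. Since the two measures have the same transcript,
$$\varepsilon\ge ch_r=cT^{-(2-2^{1-r})}\ge cn^{-(2-2^{1-r})/(d-1)}.\qquad∎$$

## 4 Application: omnipredictors with few predictions

We recall the setting of [GORSS24]. Here $d$ counts the statistics $s(y)\in[-1,1]^d$. Each loss $\ell\in\mathcal L$ is within $\delta$ of $\hat\ell(s(y),t)$, where
$$\hat\ell(v,t)=r_0(t)+\sum_{i=1}^dr_i(t)v_i,\qquad\sum_{i=0}^d|r_i(t)|\le\lambda.$$
A prediction $v$ leads to an action $k_\ell(v)$ that minimizes $\hat\ell(v,\cdot)$. A predictor $p$ with values in $[-1,1]^d$ is *$\beta$-calibrated* if
$$\mathbb E\,\big\|\mathbb E[s(\mathbf y)\mid p(\mathbf x)]-p(\mathbf x)\big\|_\infty\le\beta.$$

**Corollary 4.1.** *Let $p$ be $\beta$-calibrated and $0<\varepsilon\le\lambda$. There is a $\beta$-calibrated predictor $p'$, which is a function of $p$ and takes $O((\lambda/\varepsilon)^{d/2})$ values, such that for every $\ell\in\mathcal L$,*
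$$\mathbb E\,\ell(\mathbf y,k_\ell(p'(\mathbf x)))\le\mathbb E\,\ell(\mathbf y,k_\ell(p(\mathbf x)))+\varepsilon+2\lambda\beta+2\delta.$$

*Proof.* Apply Theorem 2.3, rescaled to $[-1,1]^d$, to the law of $p(\mathbf x)$ with accuracy $\varepsilon/\lambda$. Let $p'$ be the conditional mean of $p$ given its cell. By Jensen's inequality, $p'$ is $\beta$-calibrated.

The function $H(v)=\min_t\hat\ell(v,t)$ is concave and $\lambda$-Lipschitz, so (1) gives $\mathbb EH(p')\le\mathbb EH(p)+\varepsilon$. For any $\beta$-calibrated $q$, conditioning on $q$ gives
$$|\mathbb E\,\ell(\mathbf y,k_\ell(q))-\mathbb EH(q)|\le\lambda\beta+\delta.$$
Apply this to $p$ and to $p'$. ∎

So if $p$ is an omnipredictor with the actions $k_\ell$, then so is $p'$, with this additional slack.

The exponent cannot be improved. Let $\mathbf y=\mathbf x$ be uniform on $[-1,1]^d$, and take the generalized linear loss $|t|^2-2\langle y,t\rangle$. A predictor with $n$ values leads to at most $n$ actions. Balls of radius $cn^{-1/d}$ around these actions cover at most half of the cube. Its excess loss over the hypothesis $x\mapsto x$ is therefore $\Omega(n^{-2/d})$.

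## 5 Further related work

**Adaptive measurements.** For symmetric convex classes, adaptivity improves the worst-case error of deterministic linear measurements by at most a factor of two. It can help more for nonsymmetric classes [Nov95], such as the set of distributions. Section 2.2 combines the standard argument for the symmetric case with the bump construction used in entropy lower bounds [Bro76]. The recovery of a multivariate convex function from its point values is a different problem, studied in [BCD+26].

**Convex approximation and quantization.** The exponent $d/2$ governs the piecewise affine approximation of one convex function [Dud74] and the metric entropy of the class [Bro76]. Konovalov and Maiorov [KM10] determine its widths in $L_1$ for Lebesgue measure. The rate $n^{-2/d}$ is known for quantization under squared error [GL00] and for the loss of mutual information [KT19]. These results do not provide one partition for an arbitrary distribution and all convex functions. The closest analogue of (1) is Matoušek's partition theorem [Mat92], where one partition serves all hyperplanes.

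**Tools.** The change of variables between the tilt and the mean follows Klartag [Kla06]. Lemma 2.5(a) is the self-concordance argument of Bubeck and Eldan [BE15]. Our ellipsoids play the role that Macbeath regions play in polytope approximation [AAFM22]. The square root in Lemma 2.9 resembles the contraction used to compute Lewis weights [CP15]. The variance bound in Lemma 3.2 is the classical $L_2$ smoothing estimate for the Radon transform, and the anchors are barycentric spanners [AK08].
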